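\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of a sharp estimate involving the Chebyshev polynomials of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang showed that a quantity $\frac{C_{\nu}}{2\nu+1}$ from the convergence theory of smoothed aggregation algebraic multigrid lies between $\frac14$ and $\frac49$ for every positive integer $\nu$. We give a short trigonometric proof that treats all $\nu$ at once and needs no numerical computation. It also raises the lower bound to $\frac1\pi$, which is the best constant independent of $\nu$.
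\end{abstract}

\section{Introduction}

The Chebyshev polynomials of the first kind are a basic tool in approximation theory and numerical analysis (see, e.g.,~\cite{Mason2003,Rivlin1990}). The one of degree $k$ is determined by
\begin{equation}\label{Cheby}
T_{k}(\cos\theta)=\cos k\theta, \qquad \theta\in\mathbb{R}.
\end{equation}

One of their uses is to build the smoothing polynomials of smoothed aggregation algebraic multigrid. The convergence bounds of Brezina, Van\v{e}k, and Vassilevski~\cite{Brezina2012} for this method depend on the size of $\frac{C_{\nu}}{2\nu+1}$, where $\nu$ is a positive integer and
\begin{equation}\label{C_v}
C_{\nu}:=\sup_{t\in(0,1]}\frac{1}{\sqrt{t}}\left|1-\frac{(-1)^{\nu}T_{2\nu+1}(\sqrt{t})}{(2\nu+1)\sqrt{t}}\right|.
\end{equation}
The first upper bound for this ratio was $2$~\cite[Proposition A2]{Brezina2012}. Guo and Xiang~\cite[Proposition 2.2]{Guo2014} lowered it to $0.885$. Xu and Zhang~\cite[Theorem 3.1]{Xu2018} then found the optimal upper bound, proving that
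\begin{equation}\label{old}
\frac{1}{4}\leq\frac{C_{\nu}}{2\nu+1}\leq\frac{4}{9}, \qquad \nu=1,2,\ldots
\end{equation}
Their proof of the upper bound relies on a table of computed values for $\nu\leq30$. For $\nu\geq31$, it estimates two coupled polynomial recurrences, chooses one auxiliary parameter, and optimizes a second one numerically. We know of no other earlier proof of~\eqref{old}.

In this paper, we obtain~\eqref{old}, with $\frac1\pi$ in place of $\frac14$, from elementary properties of the sine function. The main step uses concavity to compare an arbitrary $\nu$ directly with the extremal case $\nu=1$. This replaces the table, the recurrences, and the optimization. We keep one idea from~\cite{Xu2018}, which is to dispose of large arguments by the bound $|T_{2\nu+1}|\leq1$. Two closing remarks, not needed for~\eqref{old}, show that $\frac{C_{\nu}}{2\nu+1}$ decreases strictly to $\frac1\pi$, in agreement with the values in~\cite[Table 1]{Xu2018}.

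\section{Preliminaries}

This section puts~\eqref{C_v} into trigonometric form. Throughout, $\nu$ is a positive integer and $n:=2\nu+1\geq3$. The next lemma is classical (cf.~\cite[Proposition 6.26]{Vassilevski2008}); we include its proof.

\begin{lemma}\label{lem}
For any $\theta\in[0,\frac{\pi}{2}]$, we have
\begin{displaymath}
(-1)^{\nu}T_{n}(\sin\theta)=\sin n\theta \qquad\text{and}\qquad |\sin n\theta|\leq n\sin\theta.
\end{displaymath}
\end{lemma}

\begin{proof}
By~\eqref{Cheby}, $T_{n}(\sin\theta)=\cos\big(\nu\pi+\frac{\pi}{2}-n\theta\big)=(-1)^{\nu}\sin n\theta$. The inequality follows by induction from $|\sin(k+1)\theta|\leq|\sin k\theta|+\sin\theta$.
\end{proof}

Substituting $\sqrt{t}=\sin\theta$ in~\eqref{C_v} and applying Lemma~\ref{lem}, we get
\begin{equation}\label{trig}
\frac{C_{\nu}}{2\nu+1}=\sup_{\theta\in(0,\frac{\pi}{2}]}F_{n}(\theta), \qquad\text{where}\quad F_{n}(\theta):=\frac{n\sin\theta-\sin n\theta}{(n\sin\theta)^{2}}\geq0.
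\end{equation}

\section{Main result}

The following theorem contains~\eqref{old}, since $\pi<4$.

\begin{theorem}\label{main}
Let $\nu$ be a positive integer and let $C_{\nu}$ be given by~\eqref{C_v}. Then
\begin{equation}\label{est}
\frac{1}{\pi}<\frac{C_{\nu}}{2\nu+1}\leq\frac{4}{9},
\end{equation}
and the upper bound is attained at $\nu=1$.
\end{theorem}

\begin{proof}
(i) \textit{Lower bound}: In~\eqref{trig}, the choice $\theta=\frac{\pi}{n}$ gives
\begin{displaymath}
F_{n}\Big(\frac{\pi}{n}\Big)=\frac{1}{n\sin\frac{\pi}{n}}>\frac{1}{\pi}.
\end{displaymath}

(ii) \textit{Upper bound}: Fix $\theta\in(0,\frac{\pi}{2}]$ and put $x:=n\sin\theta$, so that $F_{n}(\theta)=(x-\sin n\theta)/x^{2}$.

\textit{Case 1}: $x\geq3$. Since $\sin n\theta\geq-1$,
\begin{equation}\label{large}
F_{n}(\theta)\leq\frac{1}{x}+\frac{1}{x^{2}}\leq\frac{4}{9}.
\end{equation}

\textit{Case 2}: $n\theta\leq\frac{\pi}{2}$. Here $0<x\leq n\theta\leq\frac{\pi}{2}$, so $\sin n\theta\geq\sin x\geq x-\frac{x^{3}}{6}$. Hence
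\begin{equation}\label{small}
F_{n}(\theta)\leq\frac{x}{6}\leq\frac{\pi}{12}<\frac{4}{9}.
\end{equation}

\textit{Case 3}: $x<3$ and $n\theta>\frac{\pi}{2}$. Write $x=3\sin\varphi$ with $\varphi\in(0,\frac{\pi}{2})$. As $\frac3n\leq1$ and the sine is concave on $[0,\frac{\pi}{2}]$,
\begin{displaymath}
\sin\theta=\frac{3}{n}\sin\varphi\leq\sin\frac{3\varphi}{n}.
\end{displaymath}
Both $\theta$ and $\frac{3\varphi}{n}$ lie in $(0,\frac{\pi}{2}]$, so $\frac{\pi}{2}<n\theta\leq3\varphi<\frac{3\pi}{2}$. The sine decreases on $[\frac{\pi}{2},\frac{3\pi}{2}]$, and therefore
\begin{displaymath}
\sin n\theta\geq\sin3\varphi=3\sin\varphi-4\sin^{3}\varphi=x-\frac{4x^{3}}{27}.
\end{displaymath}
Hence $F_{n}(\theta)\leq\frac{4x}{27}<\frac{4}{9}$.

These cases cover every $\theta$. Finally, $F_{3}(\frac{\pi}{2})=\frac49$, so equality holds for $\nu=1$.
\end{proof}

\begin{remark}\rm
The same three cases show that $\frac{C_{\nu}}{2\nu+1}$ is strictly decreasing in $\nu$. Let $3\leq m<n$ be odd integers, and set $\varphi_{0}:=\frac{3\pi}{2m}$ and $x_{0}:=m\sin\varphi_{0}$. Fix $\theta\in(0,\frac{\pi}{2}]$ and put $x:=n\sin\theta$.
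\begin{itemize}
\item If $x>x_{0}$, then $F_{n}(\theta)\leq\frac{1}{x}+\frac{1}{x^{2}}<\frac{1}{x_{0}}+\frac{1}{x_{0}^{2}}=F_{m}(\varphi_{0})$.
\item If $n\theta\leq\frac{\pi}{2}$, then~\eqref{small} gives $F_{n}(\theta)\leq\frac{\pi}{12}<\frac1\pi<F_{m}(\frac{\pi}{m})$.
\item Otherwise, write $x=m\sin\varphi$ with $\varphi\in(0,\varphi_{0}]$. Strict concavity gives $\sin\theta=\frac{m}{n}\sin\varphi<\sin\frac{m\varphi}{n}$. Thus $\frac{\pi}{2}<n\theta<m\varphi\leq\frac{3\pi}{2}$, and so $F_{n}(\theta)<F_{m}(\varphi)$.
\end{itemize}
By~\eqref{small}, $F_{n}(\theta)\to0$ as $\theta\to0^{+}$, so $F_{n}$ attains its supremum on $(0,\frac{\pi}{2}]$. It follows that $\sup F_{n}<\sup F_{m}$. For an analogous monotonicity in the degree, concerning the critical values of derivatives of $T_{n}$ and proved by a different method due to Sz\'asz, see~\cite[Theorem 1.1]{Naidenov2017}.
\end{remark}

\begin{remark}\rm
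The constant $\frac1\pi$ in~\eqref{est} cannot be increased. To see this, we use the known inequality
\begin{equation}\label{parab}
h(y):=\sin y-y+\frac{y^{2}}{\pi}\geq0, \qquad y\geq0.
\end{equation}
It holds on $[0,\frac{\pi}{2}]$ because $h(y)\geq\frac{y^{2}}{\pi}-\frac{y^{3}}{6}\geq0$ there. It extends to $[0,\pi]$ because $h(\pi-y)=h(y)$, and to $y\geq\pi$ because $h'(y)=\cos y-1+\frac{2y}{\pi}\geq0$ there.

Now let $n\geq5$, $\theta\in(0,\frac{\pi}{2}]$, and $x:=n\sin\theta$. If $x\geq4$, then~\eqref{large} gives $F_{n}(\theta)\leq\frac{1}{4}+\frac{1}{16}<\frac1\pi$. If $x<4$, then $x\leq n\theta$, \eqref{parab}, and $\theta\leq\tan\theta$ yield
\begin{displaymath}
F_{n}(\theta)\leq\frac{n\theta-\sin n\theta}{(n\sin\theta)^{2}}\leq\frac{\theta^{2}}{\pi\sin^{2}\theta}\leq\frac{1}{\pi\cos^{2}\theta}\leq\frac{n^{2}}{\pi(n^{2}-16)}.
\end{displaymath}
Together with Theorem~\ref{main}, this proves that $\lim_{\nu\to\infty}\frac{C_{\nu}}{2\nu+1}=\frac1\pi$.
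\end{remark}

\end{document}
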